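\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tb}{\bar\theta}
\newcommand{\qb}{\bar q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Complete Learning without Exploration in\\ Coupled Belief--Strategy Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study players who adjust their strategies in a continuous game while a platform learns an unknown payoff parameter by Bayes' rule. The convergence theorem of Wu, Amin and Ozdaglar describes the limits of such dynamics as self-confirming fixed points, which need not be equilibria of the true game. We strengthen this conclusion for no-regret learning and inertial best response with vanishing step sizes, in smooth concave games with a finite parameter set. From almost every initial state, an interior limit almost surely satisfies an additional equation that involves the posterior covariance of the payoff gradients and the players' relative speeds. The equation forces the limit to be a Nash equilibrium of the true game in Cournot and common-interest games. It does so in every game of our class if the relative speeds drift through a spanning set. No exploration or identifiability condition is needed. The proof shows that a lag in the strategies turns the noise in the belief into an exponential instability of the other fixed points.
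\end{abstract}

\section{Introduction}

Firms that sell through a marketplace, and drivers who follow a navigation service, act on estimates built from their own past actions. Once their behavior settles, the data no longer cover the alternatives, and a wrong estimate of those alternatives can survive. It is therefore important to know whether such agents must be induced to explore, or whether their ordinary adjustments already produce the information that they need.

\citet{WAO} model this situation as a repeated continuous game with an unknown parameter from a finite set. A platform broadcasts the posterior belief, and the players update their strategies in response. Their main result (Theorem~1) states that, under conditions on the strategy update, the state converges to a pair $(\tb,\qb)$ with two properties. The belief $\tb$ predicts the payoffs at $\qb$ correctly, and $\qb$ is an equilibrium under $\tb$. Such a $\qb$ may be far from every equilibrium of the true game. To exclude this, they assume that the parameter is identified at equilibrium, or that $\tb$ is correct on a whole neighborhood of $\qb$. Otherwise they recommend exploration.

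Related work points in the same direction. Wrong beliefs that generate no contrary evidence underlie the incomplete learning results of \citet{Rothschild} and \citet{McLennan}, the self-confirming equilibria of \citet{FL}, and the confounded learning of \citet{SS}. With two demand hypotheses, \citet{HKZ} show that myopic Bayesian pricing can converge to an uninformative price, and they repair the policy by keeping it away from that price. \citet{HLH} obtain complete learning for a distributed version of inertial best response with vanishing steps, assuming that the parameter is identified at every strategy profile. \citet{SXZ} characterize the success of greedy play in finite structured bandits by an identifiability property. Most recently, \citet{KKY1,KKY2} show that a decision maker with a Gaussian prior on a regression line generically fails to learn it, both under smooth functions of the posterior and under optimal discounted policies.

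We show that, with a finite parameter set, gradual adjustment changes this picture. We consider two of the rules proposed by \citet{WAO}, no-regret learning and inertial best response. Our contributions are as follows.

\medskip
\noindent\textbf{Convergence.} We attach to each interior fixed point a matrix $\Gamma$ with one row and one column per player. Its $i$th diagonal entry measures the remaining uncertainty about player $i$'s marginal payoff. Suppose that the step sizes vanish. For almost every initial state, an interior limit almost surely satisfies the two properties above and also
\[
\Gamma(\tb,\qb)\,\lambda=0
\]
for every limit point $\lambda$ of the players' relative speeds (Theorem~\ref{thm:main}).

\medskip
\noindent\textbf{Complete learning.} The new equation makes $\qb$ an equilibrium of the true game in three cases (Theorem~\ref{thm:complete}). The first covers every smooth concave game and requires that the limit points $\lambda$ span the space. The second allows any speeds and covers single-agent problems, common-interest games and Cournot games. The third covers almost all constant speeds when there are countably many fixed points. In the Cournot example of \citet{WAO}, which has no globally stable fixed point, learning is thus complete from almost every initial state. For that example a small constant step size also suffices (Proposition~\ref{prop:constant}).

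\medskip
\noindent\textbf{Method.} Standard results on avoiding unstable points \citep{Pemantle,LSJR} use an unstable direction of the mean dynamics. Here there need not be one, and the noise vanishes at the fixed point. The instability comes from a product of random shears. Its growth rate is the power $2/3$ of the step size, a scaling known from \citet{PW}. We obtain the growth from theorems of \citet{Furstenberg} and \citet{FK}. We then show that a typical convergent trajectory cannot exhibit it. This second step adapts the reparametrization method of \citet{Yomdin}, and follows \citet{Burguet} in using that method to bound Lyapunov exponents at Lebesgue-typical points.

\medskip
The stronger conclusion needs more structure than \citet{WAO} assume: smooth payoffs and likelihoods, a belief update in every stage, small steps, and an interior limit. We do not use their theorem in our proofs.

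Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results and gives examples, and Section~\ref{sec:proofs} proves the theorems. Section~\ref{sec:ext} treats constant step sizes and nonconcave payoffs. The remaining proofs are in Appendix~\ref{app}.

\section{Model of Learning Dynamics}\label{sec:model}

Each player $i$ in a finite set $I$ chooses $q_i$ in a compact convex set $Q_i$ with nonempty interior in a Euclidean space. Let $Q=\prod_iQ_i$. The parameter lies in a finite set $S$, and its true value is $s^*$. Given $q\in Q$ and $s\in S$, the platform's observation $y$ has density $\phi^s(y|q)$ with respect to a reference measure, which may depend on $q$. The observation contains each player's payoff $y_i$, whose mean is $u_i^s(q)$, and it may contain other signals such as a price. Probabilities refer to $s^*$ unless stated otherwise.

For $\theta\in\Delta(S)$, let $G(\theta)$ be the game with payoffs $u_i^\theta=\sum_s\theta(s)u_i^s$, and let $\EQ(\theta)$ be its set of equilibria. We write $[\theta]$ for the support of $\theta$, $\theta^*$ for the point mass at $s^*$, and $\nabla_i$ for the gradient in $q_i$. Smooth means $C^\infty$.

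\medskip
\noindent\textbf{Belief update.} The initial belief $\theta^1$ has full support. After the profile $q^k$ produces the observation $y^k$,
\[
\theta^{k+1}(s)=\frac{\theta^k(s)\phi^s(y^k|q^k)}{\sum_{s'}\theta^k(s')\phi^{s'}(y^k|q^k)}.
\]

\noindent\textbf{Strategy update.} All players use the first or all use the second of the following rules, with deterministic step sizes $\alpha_i^k>0$:
\begin{align}
q_i^{k+1}&=(1-\alpha_i^k)q_i^k+\alpha_i^k\,\BR_i(\theta^{k+1},q_{-i}^k),\tag{Inertial-BR}\label{eq:BR}\\
x_i^{k+1}&=x_i^k+\alpha_i^k\,\nabla_iu_i^{\theta^{k+1}}(q^k),\qquad q_i^k=\pi_i(x_i^k).\tag{No-regret}\label{eq:NR}
\end{align}
Here $\BR_i(\theta,q_{-i})$ maximizes $u_i^\theta(\cdot,q_{-i})$ over $Q_i$, and $\pi_i(x_i)=\argmax_{q_i\in Q_i}\{x_i\cdot q_i-h_i(q_i)\}$ for a regularizer $h_i$.

\begin{assumption}[Payoffs]\label{as:pay}
Each $u_i^s$ is smooth on a neighborhood of $Q$ and concave in $q_i$ on $Q$. Under \eqref{eq:BR}, $\nabla_i^2u_i^s$ is negative definite on $Q$. Under \eqref{eq:NR}, $h_i$ is continuous and strongly convex on $Q_i$ and smooth on $\inte Q_i$.
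\end{assumption}

Both rules have the form
\begin{equation}\label{eq:x}
q^k=\pi(x^k),\qquad x^{k+1}=x^k+\alpha^k g(\theta^{k+1},x^k),
\end{equation}
where a vector indexed by players multiplies blockwise. Under \eqref{eq:BR}, $x\in Q$, $\pi$ is the identity, and $g_i=\BR_i-x_i$. Under \eqref{eq:NR}, $x$ is unconstrained and $g_i=\nabla_iu_i^\theta(\pi(x))$. In both cases $g$ is bounded and continuous, and it is $L$-Lipschitz in $x$ for some $L\ge1$. The initial state is $(\theta^1,x^1)$, and ``almost every initial state'' refers to Lebesgue measure.

\begin{assumption}[Likelihoods]\label{as:lik}
For each $q$, the densities $\phi^s(\cdot|q)$ are positive on a common set. We can write $y^k=Y(q^k,\xi^k)$, where the $\xi^k$ are i.i.d.\ and $Y$ is continuous in $q$. The functions
\[
\eta_s(q,\xi)=\log\frac{\phi^s(Y(q,\xi)|q)}{\phi^{s^*}(Y(q,\xi)|q)},\qquad \kappa_s(q)=-\E\,\eta_s(q,\xi)
\]
and the payoffs satisfy:
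\begin{itemize}
\item[(a)] $\eta_s(\cdot,\xi)$ is smooth, and for each $r$ its $C^r(Q)$ norm has finite moments of all orders;
\item[(b)] $\E\,\eta_s(q,\xi)^2\le C\kappa_s(q)$ for a constant $C$;
\item[(c)] under every $s$, the fourth moments of the payoffs are bounded on $Q$.
\end{itemize}
\end{assumption}

The function $\kappa_s$ is the Kullback--Leibler divergence $D_{KL}(\phi^{s^*}\|\phi^s)$. For an example, let the platform observe $p^s(q)+\xi$, with $p^s$ smooth and $\xi$ nondegenerate Gaussian or logistic. Let the payoffs be affine in this signal, with known smooth coefficients. Then Assumption~\ref{as:lik} holds, since both sides of (b) are of order $|p^s(q)-p^{s^*}(q)|^2$.

\begin{assumption}[Step sizes]\label{as:step}
We have $\alpha_i^k=a_k\lambda_i^k<1/L$. The sequence $a_k$ is regularly varying, with $a_k\to0$ and $\sum_ka_k=\infty$. The \emph{speeds} $\lambda^k$ lie in a compact set $\mathcal K\subset(0,\infty)^I$, and $|\lambda^{k+1}-\lambda^k|=O(1/k)$.
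\end{assumption}

For instance, $a_k$ can be of order $k^{-\gamma}$ with $0<\gamma\le1$, or of order $1/\log k$. We write $\Lambda$ for the set of limit points of $(\lambda^k)$.

\section{Main Results}\label{sec:main}

\subsection{Convergence}

\begin{definition}[Interior fixed points]
Let $S^*(q)=\{s:\kappa_s(q)=0\}$. The set $\Omega$ consists of the pairs $(\theta,q)$ with $\theta(s^*)>0$, $q\in\inte Q$,
\[
[\theta]\subseteq S^*(q),\qquad\text{and}\qquad q\in\EQ(\theta).
\]
\end{definition}

The two displayed conditions are those of \citet{WAO}. Our additional condition uses the following matrix.

\begin{definition}[Feedback matrix]
For $(\theta,q)\in\Omega$ and $i,j\in I$, let
\[
\Gamma_{ji}(\theta,q)=\sum_{s}\theta(s)\,\nabla_iu_j^s(q)^\top P_i\,\nabla_iu_i^s(q),
\]
where $P_i=(-\nabla_i^2u_i^\theta(q))^{-1}$ under \eqref{eq:BR} and $P_i=(\nabla^2h_i(q_i))^{-1}$ under \eqref{eq:NR}.
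\end{definition}

Each $P_i$ is positive definite. Since $\nabla_iu_i^\theta(q)=0$ on $\Omega$, the entry $\Gamma_{ji}$ is a posterior covariance. It relates the direction in which player $i$ would like to move to the effect of that move on player $j$.

Let $\mathcal C$ be the event that $q^k$ converges to a point $\qb\in\inte Q$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:pay}--\ref{as:step} hold. For almost every initial state, the following is true with probability 1. The beliefs converge to a limit $\tb$. On $\mathcal C$,
\begin{equation}\label{eq:old}
(\tb,\qb)\in\Omega,\qquad \lim_{k\to\infty}\frac1k\log\theta^k(s)=-\kappa_s(\qb)\quad\text{for all }s\in S,
\end{equation}
and moreover
\begin{equation}\label{eq:new}
\Gamma(\tb,\qb)\,\lambda=0\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
\end{theorem}

The statements in \eqref{eq:old} are the conclusions of Theorem~1 of \citet{WAO}; the improvement is \eqref{eq:new}. The fixed points need not be isolated, and the zero sets of the functions $\kappa_s$ are unrestricted.

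Informally, the mechanism is as follows. Near a fixed point, let $\beta$ be the deviation of the belief and $v$ the deviation of the strategy. The data are informative in proportion to $v$, so $\beta$ receives a shock of order $v$ in each stage. With step size $a$, the strategy moves by about $a\beta$ in response. If the belief returns to its fixed point value, the lagging strategy is still informative, and the belief is pushed away again. This loop amplifies deviations at a rate of order $a^{2/3}$. The restoring force of the strategy update acts only at a rate of order $a$.

\subsection{Complete Learning}

Learning is \emph{complete} if $\qb\in\EQ(\theta^*)$.

\begin{theorem}\label{thm:complete}
Let Assumptions~\ref{as:pay}--\ref{as:step} hold, together with one of the following conditions.
\begin{itemize}
\item[(i)] The set $\Lambda$ spans $\R^I$.
\item[(ii)] The parameter enters through one common term: $u_i^s=f_i+e_i\,p^s$, where $f_i,e_i,p^s$ are smooth real functions of $q$ and $e_i>0$ on $\inte Q$.
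\item[(iii)] The set $\Omega$ is countable, and $\lambda^k=\lambda$ is constant and lies outside a Lebesgue-null set determined by the game and the rule.
\end{itemize}
Then, for almost every initial state, almost surely on $\mathcal C$, the limit $\qb$ is an equilibrium of the game $(u_i^s)_{i\in I}$ for every $s\in[\tb]$. In particular, $\qb\in\EQ(\theta^*)$.
\end{theorem}

Condition (ii) covers single-agent problems and common-interest games, with $e_i=1$. It also covers Cournot games with known costs and unknown demand, with $e_i=q_i$. Condition (i) places no restriction on the game. With $I=\{1,\dots,|I|\}$ and $0<a<1/(3L)$, it holds for
\begin{equation}\label{eq:speeds}
\alpha_i^k=a\,k^{-1/2}\bigl(2+\sin(i\log\log(k+2))\bigr),
\end{equation}
because the functions $t\mapsto2+\sin(it)$ are linearly independent. These players do not experiment. Each moves only in the direction prescribed by the current belief, at a slowly varying pace.

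The two theorems apply whenever the strategies converge to an interior point, for whatever reason. The next result verifies this in two standard classes of games, by standard arguments.

\begin{proposition}\label{prop:conv}
Let Assumptions~\ref{as:pay}--\ref{as:step} hold, and let every $G(\theta)$ have an equilibrium in $\inte Q$. Then $\Pr(\mathcal C)=1$ for every initial state in each of the following cases.
\begin{itemize}
\item[(i)] The rule is \eqref{eq:NR}, $|\lambda^{k+1}-\lambda^k|=o\bigl(a_k/\sum_{l\le k}a_l\bigr)$, and every $G(\theta)$ is strictly monotone:
$\sum_i(\nabla_iu_i^\theta(q)-\nabla_iu_i^\theta(q'))\cdot(q_i-q_i')<0$ for $q\ne q'$.
\item[(ii)] The rule is \eqref{eq:BR}, and for every $\theta$ the joint best response is a contraction in the norm $\max_i|q_i|$.
\end{itemize}
\end{proposition}

The steps \eqref{eq:speeds} satisfy the condition in (i). Hence, in every strictly monotone game of our class with interior equilibria, no-regret learning with these steps converges almost surely to the true Nash equilibrium from almost every initial state.

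\subsection{Examples}

\noindent\textbf{Example 1 (Cournot competition).} This is Example~1 of \citet{WAO}, with Gaussian noise. Two firms with zero costs choose $q_i\in[0,3]$. The mean price is $2-(q_1+q_2)$ under $s^*$ and $4-3(q_1+q_2)$ under the other parameter. There are two fixed points: the belief $\theta^*$ with $q=(\frac23,\frac23)$, and the uniform belief with $q=(\frac12,\frac12)$.

Every $G(\theta)$ is strictly monotone, its best response contracts by the factor $\frac12$, and its equilibrium quantities lie in $[\frac49,\frac23]$. Take either rule with a common step size satisfying Assumption~\ref{as:step}. By Proposition~\ref{prop:conv} and Theorem~\ref{thm:complete}(ii), the state converges almost surely to the first fixed point from almost every initial state. This holds however large the noise is. A process started exactly at the second fixed point stays there, so ``almost every'' cannot be replaced by ``every.''

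\medskip
\noindent\textbf{Example 2 (The speeds matter).} Let $Q=[-2,2]^2$, $S=\{0,1\}$ and $s^*=0$. Player 2 pays player 1 the amount $s(q_1+q_2)+\xi$, with $\xi$ standard Gaussian, and each player bears a cost $q_i^2/2$. Write $\vartheta=\theta(1)$. The best responses are $\vartheta$ and $-\vartheta$. Every $\vartheta<1$ gives a fixed point with $q=(\vartheta,-\vartheta)$, at which
\[
\Gamma=\vartheta(1-\vartheta)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Use \eqref{eq:BR} with $\alpha_i^k=\lambda_i/(k+1)$ and $\lambda_i\in(0,1]$. If $\lambda_1\ne\lambda_2$, then Proposition~\ref{prop:conv} and Theorem~\ref{thm:main} give convergence to the true equilibrium $(0,0)$ from almost every initial state.

If $\lambda_1=\lambda_2=1$, then $q_1^k+q_2^k=(q_1^1+q_2^1)/k$, so $\sum_k\kappa_1(q^k)<\infty$. By Lemma~\ref{lem:basic} below, the limit of $\vartheta$ is positive, and learning is almost surely incomplete from every initial state. So fixed points that \eqref{eq:new} permits can occur, and equal speeds do not suffice in all games.

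\medskip
\noindent\textbf{Example 3 (Constant steps and boundary limits).} A single player chooses $q\in[-2,2]$ and receives $sq-q^2/2+\varsigma\xi$, where $S=\{-1,1\}$, $s^*=1$, and $\xi$ is standard logistic. The true optimum is $q=1$, and the best response is the posterior mean $\mu^k$ of $s$. The logistic log-density is 1-Lipschitz, which gives $|\mu^{k+1}-\mu^k|\le|q^k|/\varsigma$.

Use \eqref{eq:BR} with any constant step $\alpha\in(0,1)$, and let $\varsigma\ge4/\alpha$. If $\mu^k<0$ and $|q^k|\le2|\mu^k|$, then $\mu^{k+1}\le(1-\alpha/2)\mu^k<0$ and
\[
|q^{k+1}|\le\Bigl(\frac{2(1-\alpha)}{1-\alpha/2}+\alpha\Bigr)|\mu^{k+1}|\le2|\mu^{k+1}|.
\]
Hence $\limsup_kq^k\le0$ on an open set of initial states. No single constant step size works for all noise levels.

Now take $Q=[0,2]$ and use \eqref{eq:NR} with $h(q)=q^2/2$ and any step sizes. If $x^1<0$ and $\mu^1<0$, then $q^k=0$ for all $k$. So Theorem~\ref{thm:complete} does not extend to boundary limits.

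\section{Proofs of Main Results}\label{sec:proofs}

For $s\ne s^*$, let $\ell_s=\log(\theta(s)/\theta(s^*))$. The belief update becomes $\ell^{k+1}=\ell^k+\eta(q^k,\xi^k)$. We identify $\theta$ with $\ell$, and write $d$ for the dimension of the state $(\ell,x)$. The first lemma gives \eqref{eq:old}. It is proved in Appendix~\ref{app}, as are Lemmas~\ref{lem:trace} and~\ref{lem:quiet}.

\begin{lemma}\label{lem:basic}
For every initial state, almost surely, for each $s\ne s^*$: if $\sum_k\kappa_s(q^k)<\infty$, then $\ell_s^k$ has a finite limit, and otherwise $\ell_s^k\sim-\sum_{l<k}\kappa_s(q^l)$. Hence $\theta^k\to\tb$ with $\tb(s^*)>0$. On $\mathcal C$, $x^k$ converges to a point $\bar x$ with $g(\tb,\bar x)=0$, and \eqref{eq:old} holds.
\end{lemma}

To prove \eqref{eq:new}, we study the derivative of the state with respect to an earlier state, holding the noise fixed. Sections~\ref{sec:lin} and~\ref{sec:win} show that this derivative grows exponentially, on a suitable time scale, along trajectories whose limit violates \eqref{eq:new}. Section~\ref{sec:yom} bounds its growth from above for almost every initial state. Section~\ref{sec:end} shows that the two bounds are incompatible.

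Throughout, fix $(\theta^\circ,q^\circ)\in\Omega$ and $\lambda^\circ\in\Lambda$ with $\Gamma(\theta^\circ,q^\circ)\lambda^\circ\ne0$. Let $x^\circ$ be the unique point with $\pi(x^\circ)=q^\circ$. By the implicit function theorem, $\pi$ and $g$ are smooth near $(\theta^\circ,x^\circ)$, up to the boundary of $\Delta(S)$. Choose a small compact neighborhood $U_0$ of this point on which $\theta(s^*)>0$. Multiply $g(\theta,x)$ and $\eta(\pi(x),\xi)$ by smooth cutoff functions, of $(\theta,x)$ and of $x$ respectively, with values in $[0,1]$ and equal to 1 on a neighborhood of $U_0$. This gives globally smooth, compactly supported functions, which we denote by $g(\theta,x)$ and $\eta(x,\xi)$. They define the \emph{modified dynamics}. The function $\kappa_s(x)=-\E\,\eta_s(x,\xi)$ is nonnegative with bounded second derivatives, so
\begin{equation}\label{eq:glaeser}
|D\kappa_s|\le C\sqrt{\kappa_s}.
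\end{equation}

\subsection{Growth in the linearized dynamics}\label{sec:lin}

Put $c_s=\sqrt{1+\ell_s^2}$ and $c=\mathrm{diag}(c_s)$. These weights let us treat parameters whose probability tends to zero together with the others. For $(\theta,x,\lambda)\in U_0\times\mathcal K$, define
\[
B=\lambda\,D_\ell g(\theta,x)\,c .
\]
Let $W$ be a centered matrix-valued Brownian motion such that $W(1)$ has the covariance of $c^{-1}D_x\eta(x,\xi)$. Note that $\partial\theta/\partial\ell_s=\theta(s)(\mathbf 1_s-\theta)$, where $\mathbf 1_s$ is the point mass at $s$. Both $c_s\theta(s)$ and $1/c_s$ tend to zero with $\theta(s)$. So $B$ and the covariance of $W$ extend continuously to all of $U_0\times\mathcal K$.

\begin{lemma}\label{lem:trace}
At $(\theta^\circ,x^\circ,\lambda^\circ)$, the random variable $\tr(BW(1))$ has positive variance.
\end{lemma}

Let $M(T)$ be the $d\times d$ solution matrix, at time $T$, of the linear system
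\[
d\beta=(dW)\,v,\qquad dv=B\beta\,d\tau .
\]
With $\tilde\beta=\beta-Wv$, this is the ordinary differential equation
\begin{equation}\label{eq:ode}
\dot v=B(\tilde\beta+Wv),\qquad \dot{\tilde\beta}=-W\dot v .
\end{equation}
Thus $M(T)$ is a continuous function of $B$ and of the path $W$, and $\log\|M(T)^{\pm1}\|\le C_T(1+\sup_{[0,T]}|W|^2)$. For integer $T$, it is a product of $T$ independent copies of $M(1)$. So there is a constant $C_0$, depending only on $U_0$ and $\mathcal K$, with
\begin{equation}\label{eq:C0}
\E\log^+\|M(T)\|\le C_0T .
\end{equation}

The system may have invariant subspaces on which nothing grows. For this reason we follow a full flag $\V=(V_1\subset\dots\subset V_d)$ of subspaces, $\dim V_p=p$, instead of a single vector. For an invertible $M$, let $\sigma_p(M,\V)$ be the logarithm of the factor by which $M$ multiplies $p$-dimensional volume on $V_p$. Let $\sigma=\sum_p\sigma_p$. Then
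\begin{equation}\label{eq:cocycle}
\begin{gathered}
\sigma(M'M,\V)=\sigma(M',M\V)+\sigma(M,\V),\\
-d^2\log^+\|M^{-1}\|\le\sigma(M,\V)\le d^2\log^+\|M\| .
\end{gathered}
\end{equation}
Define $\Psi_T(\theta,x,\lambda)=\min_\V\E\,\sigma(M(T),\V)$. It is continuous in $(\theta,x,\lambda)$, and by \eqref{eq:cocycle} it is superadditive in $T$. Hence $\Psi_T/T$ has a limit $\psi$, and it is nondecreasing along $T=1,2,4,\dots$.

\begin{lemma}\label{lem:linear}
We have $\psi\ge0$ on $U_0\times\mathcal K$, and $\psi(\theta^\circ,x^\circ,\lambda^\circ)>0$.
\end{lemma}

We use three known facts about products of invertible random matrices $M_n$ with $\log^+\|M_n^{\pm1}\|$ integrable. In the i.i.d.\ case, $\mathcal G$ denotes the closed group generated by the support of their law.
\begin{itemize}
\item[(F1)] In the i.i.d.\ case, for each vector $e\ne0$, $\frac1n\log|M_n\cdots M_1e|$ converges almost surely to the top Lyapunov exponent of the restriction to some nonzero $\mathcal G$-invariant subspace \citep{FK}.
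\item[(F2)] In the i.i.d.\ case with determinant one, the top exponent is positive if $\mathcal G$ is noncompact and preserves no finite union of proper nonzero subspaces \citep{Furstenberg}.
\item[(F3)] For a stationary ergodic sequence of block triangular matrices, the top exponent is the largest of the top exponents of the diagonal blocks \citep{FK}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Write $W=\sum_{l\ge1}C_lW_l$, a finite sum with fixed matrices $C_l$ and independent standard scalar Brownian motions $W_l$. The coefficients of the linear system are the nilpotent matrices
\[
H_0=\begin{pmatrix}0&0\\B&0\end{pmatrix},\qquad H_l=\begin{pmatrix}0&C_l\\0&0\end{pmatrix}\quad(l\ge1).
\]
Let $\mathcal G$ be the group associated with $M(1)$. Every continuous path from $0$ in the span of the $C_l$ lies in the support of $W$. The zero path gives $M(1)=e^{H_0}$. A path that stays at $0$ until time $1-\epsilon$ and then moves linearly to $C_l$ gives $e^{H_l}e^{H_0}$ in the limit $\epsilon\to0$. Hence $e^{H_l}\in\mathcal G$ for all $l\ge0$.

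A nilpotent map $H$ is a polynomial in $e^{nH}$ for each $n\ge1$. Therefore a $\mathcal G$-invariant subspace of $\bigwedge^p\R^d$ is invariant under the nilpotent maps that the $H_l$ induce. By Liouville's formula, $M(1)$ acts on that subspace with determinant one, first for smooth paths and then by continuity for all paths. Its top exponent there is thus nonnegative. By (F1),
\begin{equation}\label{eq:nonneg}
\lim_n\tfrac1n\sigma_p(M(n),\V)\ge0\quad\text{almost surely, for every $p$ and $\V$.}
\end{equation}

We claim that the top exponent on $\R^d$ is positive at $(\theta^\circ,x^\circ,\lambda^\circ)$. By Lemma~\ref{lem:trace}, $\tr(H_0H_l)=\tr(BC_l)\ne0$ for some $l$. Put all the $H_l$ in a common block triangular form with irreducible diagonal blocks. On some block, $H_0\ne0$. On this block $M(1)$ has determinant one, and the powers of $e^{H_0}$ are unbounded. If $\mathcal G$ preserves a finite union of subspaces of the block, it permutes the maximal ones. Each of these is then preserved by a power of every $e^{H_l}$, hence by every $H_l$, and so it is zero or the whole block. The claim follows from (F2) and (F3).

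Finally, let $\V_n$ attain the minimum in $\Psi_n$, and let $\nu$ be a weak limit point of the averages of the laws of $M(t)\V_n$ over $t=0,\dots,n-1$. Then $\nu$ is a stationary measure on the compact space of flags, and $\psi=\int\E\,\sigma(M(1),\V)\,d\nu$ by \eqref{eq:cocycle}. For an ergodic component $\nu'$ of $\nu$, put $\chi_p=\int\E\,\sigma_p(M(1),\V)\,d\nu'$ and $\chi_0=0$. The ergodic theorem and \eqref{eq:nonneg} give $\chi_p\ge0$, so $\psi\ge0$. In orthonormal bases adapted to the stationary sequence of flags, the matrices are triangular, with diagonal exponents $\chi_p-\chi_{p-1}$. If all $\chi_p$ vanish, (F3) makes the top exponent zero. So at $(\theta^\circ,x^\circ,\lambda^\circ)$ we have $\sum_p\chi_p>0$ for every component, and $\psi>0$.
\end{proof}

\subsection{Approximation on windows}\label{sec:win}

Fix an integer $T\ge1$ and a large stage $k_0$. Divide the later stages into deterministic windows $[k_n,k_{n+1})$ by setting
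\[
b_n=a_{k_n}^{1/3},\qquad N_n=\lceil T/b_n^2\rceil,\qquad k_{n+1}=k_n+N_n .
\]
We record the state at the start of window $n$ as
\[
z_n=\bigl((\arsinh\ell_s^{k_n})_{s\ne s^*},\ x^{k_n}/b_n\bigr)\in\R^d .
\]
Let $F_n:\R^d\to\R^d$ be the random smooth map that runs the modified dynamics through window $n$, from the coordinates of window $n$ to those of window $n+1$. It depends only on the noise in that window. In the variables $(\ell,x)$, a belief update has Jacobian determinant one, and a strategy update has determinant $\det(\mathrm{Id}+\alpha^kD_xg)$. So $DF_n$ is invertible when $k_0$ is large. Let $A_n$ be the linear map that multiplies the strategy coordinates by $b_n/b_{n+1}$ and fixes the belief coordinates.

Call window $n$ \emph{$\varepsilon$-quiet} if its starting state $(\theta,x)$ lies in $U_0$ and each of the numbers
\[
b_n,\qquad\Bigl|\frac{b_n}{b_{n+1}}-1\Bigr|,\qquad\max_{k_n\le k<k_{n+1}}\Bigl|\frac{\alpha^k}{b_n^3}-\lambda^{k_n}\Bigr|,\qquad|g(\theta,x)|,\qquad\max_{s\ne s^*}\frac{\kappa_s(x)}{b_n^2c_s}
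\]
is at most $\varepsilon$. This is decided by the history up to the start of the window. We write $\E_n$ for expectation given that history.

\begin{lemma}\label{lem:quiet}
Almost surely on the event that $(\theta^k,x^k)$ converges to a point in the relative interior of $U_0$, the following hold. For each $\varepsilon>0$, all but finitely many windows are $\varepsilon$-quiet. Also $z_{n+1}=F_n(z_n)$ for large $n$, and $|z_{n+1}-A_nz_n|\to0$.
\end{lemma}

For an integer $r\ge2$ and $\rho\in(0,1]$, put
\begin{equation}\label{eq:m}
m_n(z)=\max\Bigl\{1,\ \max_{1\le p\le r}\ \rho^{p-1}\sup_{|z'-z|\le\rho}\|D^pF_n(z')\|\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:window}
For each $T$ and $r$ there are $\varepsilon,\rho\in(0,1)$ and $C<\infty$ such that, for every $\varepsilon$-quiet window $n$ and every flag $\V$,
\[
\E_n\,\sigma(DF_n(z_n),\V)\ge\Psi_T(\theta^{k_n},x^{k_n},\lambda^{k_n})-1,\qquad \E_n\log m_n(z_n)\le C_0T+2 .
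\]
Both random variables have conditional second moments at most $C$. The constants depend on the step sizes only through $\mathcal K$.
\end{lemma}

\begin{proof}
We drop the index $n$, condition on the starting state $(\ell,x)$, and take $\varepsilon$ small. The weights $c_s$ are evaluated at this state. Constants $C$ may depend on $T$ and $r$, but not on the window or on $\varepsilon$.

Consider a trajectory that starts within distance 1 of $z$, and write its state after $t\le N$ steps as $(\ell+c\beta_t,\,x+bv_t)$. Let $\xi_t$ be the noise and $b^3\lambda_t$ the step sizes at step $t$. Put
\[
K_t(v)=c^{-1}\sum_{t'<t}\eta(x+bv,\xi_{t'}),\qquad\hat g(\beta,v)=g(\ell+c\beta,\,x+bv).
\]
Then
\begin{equation}\label{eq:scaled}
\beta_{t+1}=\beta_t+K_{t+1}(v_t)-K_t(v_t),\qquad v_{t+1}=v_t+b^2\lambda_t\,\hat g(\beta_{t+1},v_t).
\end{equation}
Since $g$ is bounded and $Nb^2\le T+1$, we have $\sum_t|v_{t+1}-v_t|\le C$. So all $v_t$ lie in a fixed ball $\mathcal B$ around the origin.

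\smallskip
\emph{Step 1: the noise.} Define
\[
Z_t=b\sum_{t'<t}\bigl(\eta(\cdot,\xi_{t'})+\kappa\bigr),\qquad\zeta=1+\max_{t\le N}\|Z_t\|_{C^{r+1}}+\max_{t\le N,\,s}c_sK_{t,s}(0).
\]
Every moment of $\zeta$ is bounded uniformly over windows. For the first maximum, apply the Burkholder--Davis--Gundy inequality at each point to the derivatives of $Z_t$ of order at most $r+2$. Then integrate over the compact support and use the Sobolev embedding $W^{r+2,p}\subset C^{r+1}$ for large $p$. The second maximum has an exponential tail, because $\exp(c_sK_{t,s}(0))$ is a nonnegative martingale with mean one.

We have $c_sK_{t,s}(v)=b^{-1}Z_{t,s}(x+bv)-t\kappa_s(x+bv)$. By \eqref{eq:glaeser} and quietness, $tb\,|D\kappa_s(x+bv)|\le C(\sqrt{\varepsilon c_s}+|v|)$. Put $\hat W_t=c^{-1}DZ_t(x)$. It follows that, for $v\in\mathcal B$ and $1\le p\le r+1$,
\begin{equation}\label{eq:K}
\|D^pK_{t,s}(v)\|\le C\zeta/\sqrt{c_s},\qquad\|DK_t(v)-\hat W_t\|\le C(\sqrt\varepsilon+\zeta|v|).
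\end{equation}
Since $N\kappa_s(x)\le C\varepsilon c_s$, Assumption~\ref{as:lik}(b) and Doob's inequality also give
\begin{equation}\label{eq:K0}
\E\max_t|K_t(0)|^2\le C\varepsilon .
\end{equation}

\emph{Step 2: the drift.} Summation by parts in \eqref{eq:scaled} gives
\begin{equation}\label{eq:parts}
\beta_t-\beta_0=K_t(v_t)-\sum_{t'<t}\bigl[K_{t'+1}(v_{t'+1})-K_{t'+1}(v_{t'})\bigr].
\end{equation}
By \eqref{eq:K} and the definition of $\zeta$, we get $c_s(\beta_{t,s}-\beta_{0,s})\le C\zeta\sqrt{c_s}$. The initial log-odds of $s$ equal $\sinh w$, where $|w-\arsinh\ell_s|\le1$. Since $\ell_s$ is bounded above on $U_0$, we have $\sinh w=e^w-\cosh w\le C-c_s/3$. So, for a constant $C_1$, every $\beta_t$ lies in the convex set
\[
\mathcal R=\{\beta:\ \ell_s+c_s\beta_s\le C_1\zeta\sqrt{c_s}-c_s/3\ \text{ for all }s\ne s^*\}.
\]
For $\beta\in\mathcal R$, let $\ell'=\ell+c\beta$, and let $\theta'$ be the corresponding belief. For each $s$, either $c_s\le(6C_1\zeta)^2$ or $\ell_s'\le-c_s/6$. In both cases, for $p\le r$,
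\begin{equation}\label{eq:weights}
c_s^p\,\theta'(s)\le C\zeta^{2p},\qquad c_s\big/\sqrt{1+(\ell_s')^2}\le C\zeta^2 .
\end{equation}
Repeated use of $\partial\theta/\partial\ell_s=\theta(s)(\mathbf 1_s-\theta)$ shows that a mixed derivative of $g$ is at most a constant times the product of $\theta'(s)$ over the distinct $s$ in which it is taken. Hence, on $\mathcal R\times\mathcal B$, the derivatives of $\hat g$ of order at most $r$ are bounded by $C\zeta^C$. Also $\|D_v\hat g\|\le Cb$.

\smallskip
\emph{Step 3: moment bounds.} Put $\tilde\beta_t=\beta_t-K_t(v_t)$. This is a discrete form of the substitution of \citet{Doss} and \citet{Sussmann}. It turns \eqref{eq:scaled} into
\begin{equation}\label{eq:tilde}
\begin{aligned}
v_{t+1}-v_t&=b^2\lambda_t\,\hat g\bigl(\tilde\beta_t+K_{t+1}(v_t),\,v_t\bigr),\\
\tilde\beta_{t+1}-\tilde\beta_t&=-\Bigl(\int_0^1DK_{t+1}\bigl(v_t+\tau(v_{t+1}-v_t)\bigr)\,d\tau\Bigr)(v_{t+1}-v_t).
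\end{aligned}
\end{equation}
Each step is the identity plus $b^2$ times a map whose derivatives of order at most $r$, along our trajectories, are bounded by $C\zeta^C$. The discrete Gronwall inequality, applied to one order after another, bounds the derivatives of orders $1,\dots,r$ of the composition by $\exp(C\zeta^C)$.

The map $F$ differs from this composition by changes of variables at the two ends. At the start, $w\mapsto(\sinh w-\ell_s)/c_s$ has bounded derivatives. At the end, we add $K_N(v_N)$, apply $\beta_s\mapsto\arsinh(\ell_s+c_s\beta_s)$, and rescale the strategy. These maps have derivatives at most $C\zeta^C$, by \eqref{eq:K}, \eqref{eq:weights} and $|\arsinh^{(p)}(t)|\le C(1+t^2)^{-p/2}$. Therefore
\begin{equation}\label{eq:H}
\mathcal H:=\max_{1\le p\le r}\ \sup_{|z'-z|\le1}\|D^pF(z')\|\le\exp(C\zeta^C).
\end{equation}
The $N$ strategy updates contribute at least $e^{-CNb^3}$ to $|\det DF(z)|$. The changes of variables contribute at least a constant times $\prod_s(1+|\beta_{N,s}|)^{-1}$. By \eqref{eq:parts}, $|\beta_N|\le|K_N(0)|+C\zeta$. Now use $\|M^{-1}\|\le\|M\|^{d-1}/|\det M|$ with \eqref{eq:K0} and \eqref{eq:H}. This shows that $\log^+\|DF(z)^{\pm1}\|$ and $\log^+\mathcal H$ have uniformly bounded second moments, which proves the claim about second moments.

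\smallskip
\emph{Step 4: the limit.} Take any sequence of $\varepsilon$-quiet windows with $\varepsilon\to0$ along which the starting data $(\theta,x,\lambda)$ converge. We show that $DF(z)$ converges in law to the matrix $M(T)$ of the limiting data.

Consider the trajectory from $z$ itself, so that $\beta_0=v_0=0$. Fix $R$. On $\{\zeta\le R\}$, Gronwall's inequality in \eqref{eq:tilde} gives
\[
\max_t(|\beta_t|+|v_t|)\le C_R\Bigl(|g(\theta,x)|+\max_t|K_t(0)|\Bigr).
\]
Since $\zeta$ is tight, the left side tends to zero in probability by \eqref{eq:K0}. Write $o_P(1)$ for terms that tend to zero in probability uniformly in $t$. Along this trajectory, Steps 1 and 2 give
\[
\hat g=o_P(1),\qquad\lambda_tD_\beta\hat g=B+o_P(1),\qquad D_v\hat g=o_P(1),\qquad DK_t=\hat W_t+o_P(1).
\]
Now differentiate \eqref{eq:tilde}. The term containing $D^2K_{t+1}$ is multiplied by $v_{t+1}-v_t=b^2o_P(1)$. So the Jacobian of step $t$ in the variables $(\tilde\beta,v)$ is
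\[
\mathrm{Id}+b^2\left[\begin{pmatrix}-\hat W_{t+1}B&-\hat W_{t+1}B\hat W_{t+1}\\ B&B\hat W_{t+1}\end{pmatrix}+o_P(1)\right].
\]
This is an Euler scheme for \eqref{eq:ode} with mesh $b^2$, and $Nb^2\to T$. By Donsker's theorem for triangular arrays, the path $\tau\mapsto\hat W_{\lfloor\tau/b^2\rfloor}$ converges in law to $W$. The scheme converges to the solution of \eqref{eq:ode} whenever its driving paths converge uniformly to a continuous path. Adding $K_N(v_N)$ corresponds in the limit to $\beta=\tilde\beta+W(T)v$. The derivatives of the other changes of variables tend to the identity. Hence $DF(z)\to M(T)$ in law.

By Step 3, the expectations of $\sigma(DF(z),\V)$ and $\log^+\|DF(z)\|$ converge as well, along any convergent sequence of flags. The data and the flags range over compact sets, and $\Psi_T$ is continuous. So for small $\varepsilon$ the first inequality of the lemma holds, and $\E\log^+\|DF(z)\|\le C_0T+1$ by \eqref{eq:C0}. Finally,
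\[
\log m(z)\le\log^+\|DF(z)\|+\log(1+\rho\mathcal H).
\]
By \eqref{eq:H} and the moment bounds on $\zeta$, the last term has expectation at most 1 when $\rho$ is small.
\end{proof}

\subsection{An upper bound for typical initial states}\label{sec:yom}

The next lemma is deterministic. Its subdivision step is Yomdin's argument for curves.

\begin{lemma}\label{lem:yomdin}
For $r\ge2$ there is a constant $C_{r,d}>0$ with the following property. Let $\rho\in(0,1]$, let $F_n:\R^d\to\R^d$ be smooth maps, and let $A_n$ be linear maps with $\|A_n\|\le2$. Define $m_n$ by \eqref{eq:m}, and put $z_{n+1}=F_n(z_n)$. For Lebesgue-almost every $z_0$ whose orbit satisfies $|z_{n+1}-A_nz_n|\le\rho$ for all $n$,
\[
\limsup_n\frac1n\log\|D(F_{n-1}\circ\dots\circ F_0)(z_0)\|\le C_{r,d}+\frac1r\limsup_n\frac1n\sum_{l<n}\log m_l(z_l).
\]
\end{lemma}

\begin{proof}
By rescaling, assume $\rho=1$. Constants $C$ depend only on $r$ and $d$. Let $\gamma_0:[0,1]\to\R^d$ be a unit-speed segment parallel to a coordinate axis, and put $\gamma_{n+1}=F_n\circ\gamma_n$. Let $E$ be the set of $t$ for which the orbit of $\gamma_0(t)$ satisfies the hypothesis. Call a closed interval $J$ \emph{$n$-tame} if $|J|^p\sup_J|\gamma_n^{(p)}|\le1$ for $1\le p\le r$. The interval $[0,1]$ is $0$-tame.

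Let $J$ be $n$-tame, and let $m(J)$ be the maximum of 1 and the norms of $D^pF_n$ on $\gamma_n(J)$, $1\le p\le r$. The set $\gamma_n(J)$ has diameter at most 1, so $m(J)\le m_n(\gamma_n(t))$ for every $t\in J$. We claim that, apart from finitely many points, $J\cap E$ is covered by at most $Cm(J)^{1/r}$ subintervals that are $(n+1)$-tame.

By the chain rule, $|J|^r|\gamma_{n+1}^{(r)}|\le Cm(J)$ on $J$. Cut $J$ into at most $Cm(J)^{1/r}$ equal pieces $J'$ with $|J'|^r|\gamma_{n+1}^{(r)}|\le1$. On each piece, $\gamma_{n+1}$ is within distance 1 of a Taylor polynomial $P$ of degree less than $r$. Fix $t_0\in J$ and put $o=A_n\gamma_n(t_0)$. For $t\in J\cap E$ we have $|\gamma_{n+1}(t)-o|\le3$. So $J'\cap E$ lies in $\{t\in J':|P(t)-o|^2\le16\}$, which has at most $r$ components. On a component $J''$ that is not a point, $|\gamma_{n+1}-o|\le5$ and $|J''|^r|\gamma_{n+1}^{(r)}|\le1$. The Landau--Kolmogorov interpolation inequality gives $|J''|^p|\gamma_{n+1}^{(p)}|\le C$ for $1\le p\le r$. Cutting $J''$ into $\lceil C\rceil$ equal pieces proves the claim.

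Iterating the claim from $[0,1]$ produces a tree of intervals. Give the root weight 1, and divide the weight of each interval equally among its children. The weights at level $n$ sum to at most 1. So the intervals at level $n$ that are shorter than $n^{-2}$ times their weight have total length at most $n^{-2}$. By the Borel--Cantelli lemma, almost every $t\in E$ lies, for all large $n$, in an $n$-tame interval $J$ with
\[
|J|\ge n^{-2}\prod_{l<n}\bigl(C\,m_l(\gamma_l(t))^{1/r}\bigr)^{-1}.
\]
Since $|\gamma_n'(t)|\le1/|J|$, this gives the stated bound for the partial derivative along the chosen axis. Fubini's theorem, applied to each of the $d$ axes, completes the proof.
\end{proof}

\subsection{Proofs of the theorems}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:basic}, only \eqref{eq:new} remains. Draw $(\ell^1,x^1)$ from a positive density, independently of the noise. By Fubini's theorem, it suffices to prove \eqref{eq:new} almost surely on $\mathcal C$ for this random initial state. We find a neighborhood $U$ of $(\theta^\circ,x^\circ)$ such that convergence to a point of $U$ has probability zero. Countably many such neighborhoods cover all fixed points that violate \eqref{eq:new}, so this proves the theorem.

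\smallskip
\emph{Absolute continuity.} For fixed noise, the belief update translates $\ell$ by a function of $x$, so it preserves Lebesgue measure. For fixed $\ell$, the strategy update \eqref{eq:x} is injective with a Lipschitz inverse, because $\max_i\alpha_i^k<1/L$. Thus preimages of null sets are null, and the state has an absolutely continuous law in every stage.

\smallskip
\emph{Choice of constants.} Let $T$ range over powers of two. By Lemma~\ref{lem:linear} and the continuity and monotonicity of $\Psi_T/T$, there are $\psi_0>0$ and neighborhoods $U$ of $(\theta^\circ,x^\circ)$ and $O$ of $\lambda^\circ$ such that
\begin{equation}\label{eq:good}
\Psi_T\ge\psi_0T\quad\text{on }U\times O\text{, for all large }T.
\end{equation}
We take $U$ inside the relative interior of $U_0$.

Since $|\lambda^{k+1}-\lambda^k|=O(1/k)$, there is $\omega>1$ such that $\lambda^l\in O$ for all $l\in[k,\omega k]$, for infinitely many $k$. The index of regular variation of $a_k$ lies in $[-1,0]$. So $N_n=o(k_n)$, and $a_k/a_{k_n}\to1$ uniformly within window $n$. The number of windows before stage $k$ is therefore asymptotic to $T^{-1}\sum_{l\le k}a_l^{2/3}$. By Karamata's theorem, this is regularly varying with index at least $1/3$. Hence the windows with $\lambda^{k_n}\in O$ have upper density at least $\delta=1-\omega^{-1/3}$. This number does not depend on $T$.

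Choose $r\ge2$ with $d^2C_0/r\le\delta\psi_0/4$. Then choose $T$ so large that \eqref{eq:good} holds and
\begin{equation}\label{eq:T}
\Psi_T\ge-\tfrac14\delta\psi_0T\ \text{ on }U_0\times\mathcal K,\qquad 1+d^2(C_{r,d}+1)<\tfrac12\delta\psi_0T .
\end{equation}
The first requirement can be met because the open sets $\{\Psi_T/T>-\delta\psi_0/4\}$ increase with $T$ and, by Lemma~\ref{lem:linear}, cover the compact set $U_0\times\mathcal K$. Finally, take $\varepsilon$ and $\rho$ from Lemma~\ref{lem:window}.

\smallskip
\emph{The two bounds.} Fix a flag $\V_0$, and define $\V_{n+1}=DF_n(z_n)\V_n$ and $X_n=\sigma(DF_n(z_n),\V_n)$. On $\varepsilon$-quiet windows, $X_n$ and $\log m_n(z_n)$ have bounded conditional variances. So the martingale strong law applies to their centered versions, multiplied by the indicator that the window is $\varepsilon$-quiet. By Lemmas~\ref{lem:quiet} and~\ref{lem:window}, almost surely on the event of convergence to a point of $U$,
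\begin{equation}\label{eq:lower}
\limsup_n\frac1n\sum_{l<n}X_l\ge\tfrac34\delta\psi_0T-1,\qquad\limsup_n\frac1n\sum_{l<n}\log m_l(z_l)\le C_0T+2 .
\end{equation}

For each large $n_0$, the state $z_{n_0}$ has an absolutely continuous law and is independent of $(F_n)_{n\ge n_0}$. So it almost surely avoids the exceptional set of Lemma~\ref{lem:yomdin} for these maps. On our event, Lemma~\ref{lem:quiet} gives an $n_0$ from which the orbit satisfies the hypothesis of Lemma~\ref{lem:yomdin}. With \eqref{eq:cocycle}, we obtain
\[
\limsup_n\frac1n\sum_{l<n}X_l\le d^2\Bigl(C_{r,d}+\frac{C_0T+2}{r}\Bigr)\le d^2(C_{r,d}+1)+\tfrac14\delta\psi_0T .
\]
By \eqref{eq:T}, this contradicts \eqref{eq:lower}. So the event has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
It suffices to show that $\Gamma_{ii}(\tb,\qb)=0$ for all $i$. Since $P_i$ is positive definite, this gives $\nabla_iu_i^s(\qb)=0$ for every $s\in[\tb]$. Concavity then makes $\qb$ an equilibrium for each such $s$, and $s^*\in[\tb]$.

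In case (i), \eqref{eq:new} gives $\Gamma=0$. In case (iii), the kernels of the countably many nonzero matrices $\Gamma(\theta,q)$ form a null set. For $\lambda$ outside this set, \eqref{eq:new} again gives $\Gamma=0$.

In case (ii), all $s\in[\tb]$ give the same mean payoffs at $\qb$, and hence the same value $p^s(\qb)$. So, on $[\tb]$, the vector $\nabla_iu_j^s(\qb)$ equals $e_j\nabla_ip^s(\qb)$ plus a term independent of $s$. As $\sum_s\tb(s)\nabla_iu_i^s(\qb)=0$, it follows that $\Gamma_{ji}=(e_j/e_i)\Gamma_{ii}\ge0$. Every $\lambda\in\Lambda$ has positive entries, so \eqref{eq:new} forces $\Gamma=0$.
\end{proof}

\section{Extensions}\label{sec:ext}

\noindent\textbf{(1) Constant step sizes.} Example~3 shows that no constant step works for all noise levels. For a given game and noise, however, small constant steps exclude the same fixed points, on compact sets.

\begin{proposition}\label{prop:constant}
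Let Assumptions~\ref{as:pay} and~\ref{as:lik} hold. Fix $\lambda\in(0,\infty)^I$ and a compact set $\Omega_0\subseteq\Omega$ on which $\Gamma\lambda\ne0$. There is $\bar a>0$ such that, if $\alpha^k=a\lambda$ for all $k$ with $0<a<\bar a$, then for almost every initial state the probability of converging to a point of $\Omega_0$ is zero.
\end{proposition}

In Example~1, let $\Omega_0$ consist of the second fixed point. The proof of Proposition~\ref{prop:conv}(ii) also applies to constant steps. Hence \eqref{eq:BR} with any sufficiently small constant step learns completely from almost every initial state.

\medskip
\noindent\textbf{(2) Nonconcave payoffs.} Under \eqref{eq:NR}, concavity is used only to pass from first-order conditions to equilibrium. Without it, Theorems~\ref{thm:main} and~\ref{thm:complete} hold with the equilibrium conditions replaced by the first-order conditions. In each case of Theorem~\ref{thm:complete}, an interior limit then satisfies $\nabla_iu_i^{s^*}(\qb)=0$ for all $i$.

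\section{Concluding Remarks}

A self-confirming belief is correct about the level of payoffs at the profile that is played. We have shown that, when strategies adjust gradually, the limiting belief must also satisfy a restriction on the slopes of the payoffs. In the cases of Theorem~\ref{thm:complete}, this restriction makes each player's marginal payoff correct, which is all that equilibrium requires.

We leave three questions open. We do not know whether Theorem~\ref{thm:complete}(iii) holds when $\Omega$ is uncountable. Our proof gives no bound on the time needed to leave a neighborhood of an excluded fixed point. It also relies on a finite parameter set, and the results of \citet{KKY1,KKY2} suggest that a continuum of parameters may behave differently.

\appendix
\section{Supplementary Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Fix $s\ne s^*$ and put $\mathcal A_k=\sum_{l<k}\kappa_s(q^l)$. Then $\ell_s^k-\ell_s^1+\mathcal A_k$ is a square-integrable martingale. By Assumption~\ref{as:lik}(b), its predictable quadratic variation is at most $C\mathcal A_k$. So, almost surely, it converges on $\{\mathcal A_\infty<\infty\}$ and is $o(\mathcal A_k)$ on $\{\mathcal A_\infty=\infty\}$. This proves the dichotomy and the convergence of beliefs, with $\tb(s^*)>0$.

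On $\mathcal C$, we have $\mathcal A_k/k\to\kappa_s(\qb)$. This gives the rate in \eqref{eq:old} and $[\tb]\subseteq S^*(\qb)$. Under \eqref{eq:NR}, $x_i^k=\nabla h_i(q_i^k)$ once $q_i^k$ is interior, so $x^k$ converges under both rules. Since $\sum_k\alpha_i^k=\infty$ and $g$ is continuous, \eqref{eq:x} forces $g(\tb,\bar x)=0$. By concavity, $\qb\in\EQ(\tb)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
We drop the superscript $\circ$. For $s\in[\theta]$, the nonnegative function $\kappa_s$ vanishes at the interior point $q$. Hence $\eta_s(q,\xi)=0$ almost surely, and $\nabla\kappa_s(q)=0$. We first show that
\begin{equation}\label{eq:score}
\nabla u_j^s(q)-\nabla u_j^{s^*}(q)=\E\bigl[Y_j(q,\xi)\,\nabla\eta_s(q,\xi)\bigr],
\end{equation}
where $Y_j$ is the payoff of player $j$. Let $q_t=q+te$, $Y_{j,t}=Y_j(q_t,\xi)$ and $R_t=\exp(\eta_s(q_t,\xi)/2)$. Then
\[
u_j^s(q_t)-u_j^{s^*}(q_t)=2\,\E[Y_{j,t}(R_t-1)]+\E[Y_{j,t}(R_t-1)^2].
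\]
Also $\E(R_t-1)^2=2-2\,\E R_t\le\kappa_s(q_t)=O(t^2)$. By H\"older's inequality and Assumption~\ref{as:lik}(c), the second term is at most
\[
\bigl(\E[Y_{j,t}^4(R_t^2+1)]\bigr)^{1/4}\bigl(\E(R_t-1)^2\bigr)^{3/4}=O(|t|^{3/2})
\]
in absolute value. The variables $2Y_{j,t}(R_t-1)/t$ are bounded in $L^{4/3}$ and converge almost surely to $Y_j\nabla\eta_s\cdot e$. This proves \eqref{eq:score}.

Next, under both rules,
\[
D\pi_i(x_i)\,\frac{\partial g_i}{\partial\ell_s}=\theta(s)\,P_i\,\nabla_iu_i^s(q).
\]
Under \eqref{eq:NR}, this follows from $D\pi_i=P_i$ and $\nabla_iu_i^\theta(q)=0$. Under \eqref{eq:BR}, it follows by differentiating the first-order condition for $\BR_i$. So $\tr(BW(1))$ has the same variance as
\[
X=\tr\bigl(B\,c^{-1}D_x\eta\bigr)=\sum_i\lambda_i\sum_{s\in[\theta]}\theta(s)\,\nabla_i\eta_s(q,\xi)^\top P_i\,\nabla_iu_i^s(q).
\]
This variable has mean zero, since $\nabla\kappa_s(q)=0$. By \eqref{eq:score} and $\nabla_iu_i^\theta(q)=0$, we have $\E[Y_jX]=(\Gamma\lambda)_j$. This is nonzero for some $j$, so $X$ has positive variance.
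\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quiet}]
Since $N_n=o(k_n)$, the uniform convergence theorem for regularly varying sequences and Assumption~\ref{as:step} show that the first three numbers in the definition of a quiet window tend to zero. The fourth tends to zero by Lemma~\ref{lem:basic}. The trajectory eventually stays where the cutoffs equal 1, so $z_{n+1}=F_n(z_n)$ for large $n$. As $g\to0$ and $N_nb_n^2\le T+1$ for large $n$,
\begin{equation}\label{eq:move}
\max_{k_n\le k\le k_{n+1}}|x^k-x^{k_n}|/b_n\to0 .
\end{equation}
This handles the strategy coordinates of $z_{n+1}-A_nz_n$.

Fix $s\ne s^*$. Put $e_n=\sqrt{\kappa_s(x^{k_n})}/b_n$, and let $\Delta_n$ be the sum of $\kappa_s(x^k)$ over window $n$. By \eqref{eq:glaeser}, $\sqrt{\kappa_s}$ is Lipschitz. So \eqref{eq:move} gives
\[
e_{n+1}=(1+o(1))e_n+o(1),\qquad\Delta_n=N_nb_n^2\,(e_n+o(1))^2 .
\]
If $\sum_n\Delta_n<\infty$, then $e_n\to0$ and $\ell_s^k$ converges, which gives both remaining claims for $s$.

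Otherwise, $-\ell_s^{k_n}\sim\sum_{l<n}\Delta_l\to\infty$ by Lemma~\ref{lem:basic}. Fix an integer $p$. For large $n$, each of the $p$ windows before window $n$ satisfies $\Delta_l\ge Te_n^2/2-1$. Hence $\limsup_ne_n^2/\sum_{l<n}\Delta_l\le2/(pT)$. As $p$ is arbitrary, $e_n^2=o(|\ell_s^{k_n}|)$, so the fifth number tends to zero. It also follows that $\Delta_n=o(\sum_{l<n}\Delta_l)$. Thus $\ell_s^{k_{n+1}}/\ell_s^{k_n}\to1$, and $\arsinh\ell_s^{k_{n+1}}-\arsinh\ell_s^{k_n}\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Fix a path on which $\theta^k\to\tb$, and let $\qb$ be the interior equilibrium of $G(\tb)$.

(i) We use a weighted form of the Fenchel coupling of \citet{MZ}. Let $h_i^*$ be the convex conjugate of $h_i$ on $Q_i$; its gradient $\pi_i$ is Lipschitz. Put
\[
R_i(x_i)=h_i(\qb_i)+h_i^*(x_i)-x_i\cdot\qb_i,\qquad V_k=\sum_iR_i(x_i^k)/\lambda_i^k .
\]
Strong convexity gives $|q^k-\qb|^2\le CV_k$. Since $R_i(x_i^{k+1})=O(\sum_{l\le k}a_l)$, the change of weights in stage $k$ contributes $o(a_k)$. Therefore
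\[
V_{k+1}\le V_k+a_k\Bigl(\sum_i\nabla_iu_i^{\tb}(q^k)\cdot(q_i^k-\qb_i)+o(1)\Bigr).
\]
Fix $\epsilon>0$. If $q^k$ is close to the interior point $\qb$, then $x_i^k=\nabla h_i(q_i^k)$ is close to $\nabla h_i(\qb_i)$, and $V_k<\epsilon$. So $V_k\ge\epsilon$ keeps $q^k$ away from $\qb$. For large $k$, strict monotonicity then makes $V_k$ decrease by at least a fixed multiple of $a_k$. Upward increments tend to zero and $\sum_ka_k=\infty$, so $\limsup_kV_k\le\epsilon$. Hence $q^k\to\qb$.

(ii) Let $\varrho<1$ be the contraction factor at $\tb$, and let $\epsilon=\limsup_k\max_i|q_i^k-\qb_i|$. By uniform continuity of the best response,
\[
|q_i^{k+1}-\qb_i|\le(1-\alpha_i^k)|q_i^k-\qb_i|+\alpha_i^k(\varrho\epsilon+o(1)).
\]
Since $\sum_k\alpha_i^k=\infty$ for each $i$, we get $\epsilon\le\varrho\epsilon$. So $\epsilon=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Take $\mathcal K=\{\lambda\}$ and $b_n=a^{1/3}$. For a point of $\Omega_0$, choose $U,\psi_0,r,T,\varepsilon,\rho$ as in the proof of Theorem~\ref{thm:main}, with $\delta=1$. None of these depends on $a$. Let $a$ be so small that $a^{1/3}\le\varepsilon$ and that $a\max_i\lambda_i$ times the Lipschitz constant in $x$ of $g$, original or modified, is less than 1.

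Lemma~\ref{lem:basic} uses only $\sum_k\alpha_i^k=\infty$. In the definition of a quiet window, the first number is at most $\varepsilon$ and the next two are zero. The rest of the proof of Lemma~\ref{lem:quiet} uses only $g\to0$, $b_{n+1}/b_n\to1$ and $T\le N_nb_n^2\le T+1$. So its conclusions hold for our $\varepsilon$. The proof of Theorem~\ref{thm:main} now shows that convergence to a point of $U$ has probability zero for almost every initial state. Finitely many such neighborhoods cover $\Omega_0$, and we take $\bar a$ to be the smallest of their thresholds.
\end{proof}

\end{document}
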